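# SUBSPACE DETECTION OF HIGH-DIMENSIONAL VECTORS FROM THE FEWEST POSSIBLE BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensor observes a noisy vector in $\mathbb R^n$ and stores a short message. Later, a detector is given an $r$-dimensional subspace $S$, with $1\ll r\ll n$, and must decide whether the vector lies in $S$. We determine the minimum length of the message, including its leading constant, when most of the energy lies in the subspace. If the vector has energy at most $R^2$, the energy to be detected off the subspace is $M^2$, and the noise variance is $\sigma^2$, the minimum is asymptotic to

$$\frac r2\log\Big(1+\zeta\sqrt{\frac2r}\,\frac{R^2}{M^2}\Big)+2\zeta^2\Big(\frac{\sigma^2n}{M^2}\Big)^2\quad\text{nats},$$

where $\zeta$ is the sum of the upper normal quantiles of the two error probabilities. A random codebook with binning attains this length. The matching lower bound covers all encoders, linear or not, and holds whether the length is much smaller than, proportional to, or much larger than $r$.

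**Index Terms:** subspace detection, universal compression, quantization, communication complexity

## 1. INTRODUCTION

Testing whether a signal $\mathbf x\in\mathbb R^n$ lies in a subspace $S$ is a basic step in anomaly and target detection. Azizyan and Singh [1] showed that the test can be run on $m\ll n$ random linear measurements. Their measurements are *universal*: they are taken before $S$ is known. The aim is to save storage and communication, and the cost is counted in real numbers.

Counting real numbers hides part of the cost. The statistic of [1] cancels the component of $\mathbf x$ in $S$ exactly, however large that component is. A sensor that does not know $S$ cannot perform this cancellation, so it must record enough precision for the detector to do so later. We therefore ask: **how many bits does universal subspace detection need?** A sensor that knew $S$ would store one bit, so essentially the whole answer is the price of universality.

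Let $\mathbf x_\perp$ be the component of $\mathbf x$ orthogonal to $S$. For $\|\mathbf x\|\le R$, we study the test

$$\mathcal H_0:\mathbf x_\perp=\mathbf 0\qquad\text{vs.}\qquad\mathcal H_1:\|\mathbf x_\perp\|\ge M.\tag{1}$$

The closest earlier work concerns the vector-in-subspace problem of communication complexity, where $r=n/2$ and the gap is constant. Raz [2] gave an $O(\sqrt n)$-bit protocol based on a random codebook. A matching one-way lower bound for a constant-gap version follows from [3], as explained in [4]. For interactive protocols, Klartag and Regev [5] proved $\Omega(n^{1/3})$ and Wang [6] recently proved $\Omega(\sqrt n)$. Gosset and Smolin [4] estimate a rank-$r$ quadratic form to accuracy $\epsilon$ from $\tilde O(\sqrt r/\epsilon+1/\epsilon^2)$ bits, which applies to (1) with $\epsilon\asymp M^2/R^2$. These results determine neither the dependence on the gap and the noise nor the leading constant. We determine both for a single stored message.

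Our scheme combines Raz's codebook with binning, which was introduced to hypothesis testing by Shimokawa, Han and Amari [7]. Hadar, Liu, Polyanskiy and Shayevitz [8] used a similar combination to estimate a scalar correlation, and the second term of our formula corresponds to their upper bound.

The main contribution is the converse, especially its first term. We grow $S$ one dimension at a time. The detector's conditional output is then a martingale, and so is its sensitivity to energy off the subspace. At each step the sensitivity is bounded by the fluctuation of the output, multiplied by a factor that measures how well the message locates the signal. The message length limits all these factors jointly. Random chains of subspaces and the Radon transform were used differently in [5]. Our treatment of the noise adapts the idea behind thermodynamic uncertainty relations [9, 10], which bound the rate of change of an observable by entropy production.

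## 2. MEASUREMENT MODEL AND TEST STATISTIC

As in [1], noise enters before compression: the sensor sees $\mathbf x+\mathbf w$, where $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. We allow $\sigma=0$. Logarithms are natural, so $b$ nats are $b/\log2$ bits.

In a *scheme of length $b$*, the sensor and detector share a random seed and know $n,r,R,M,\sigma$. The sensor maps $\mathbf x+\mathbf w$ and the seed to one of at most $e^b$ messages. The detector maps the message, the seed and $S$ to a decision. Both maps are arbitrary measurable functions.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A scheme is *valid* if its false alarm probability is at most $\alpha$ and its miss probability is at most $\beta$, for every $r$-dimensional $S$ and every $\mathbf x$ allowed in (1). With $\Phi$ the standard normal distribution function, put

$$\zeta=\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)>0.$$

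Limits are taken along any sequence of parameters such that

$$r\to\infty,\qquad r=o(n),\qquad\sigma^2\sqrt n=o(M^2),\qquad M^2+\sigma^2n=o(R^2).\tag{2}$$

The third condition says that detection is reliable without compression. The fourth says that the energy allowed in the subspace dominates.

We now describe the scheme, which has a small parameter $\delta>0$. Let $R'=R+2\sigma\sqrt n$. The sensor appends one coordinate to $(\mathbf x+\mathbf w)/R'$ to obtain a unit vector $\mathbf z\in\mathbb R^{n+1}$. If $\|\mathbf x+\mathbf w\|>R'$, it takes any unit vector. The detector uses $S'=S\oplus\mathbb R$.

Put $s_0=\sigma^2(n-r)/R'^2$ and $\mu=M^2/R'^2$. Define $\tau,v>0$ and $\eta$ by

$$v^2=2r+4\tau^2s_0(1-s_0),\qquad\tau^2\mu=(\zeta+2\delta)v,$$

$$\eta=\tau^2(1-s_0)+r-\big(\Phi^{-1}(1-\alpha)+\delta\big)v.$$

The seed consists of $\Lambda=\lceil\tau/\Phi(-\tau)\rceil$ independent vectors $\mathbf g_i\sim\mathcal N(\mathbf 0,\mathbf I_{n+1})$. Each has an independent uniform label in $\{1,\dots,\lfloor e^b\rfloor\}$. The sensor stores the label of the first vector with $\langle\mathbf g_i,\mathbf z\rangle\ge\tau$, or any label if there is none. The detector computes

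$$\mathbf T=\max\big\{\|\mathbf P_{S'}\mathbf g_i\|^2:\ \mathbf g_i\text{ has the stored label}\big\}\tag{3}$$

and declares $\mathcal H_0$ exactly when $\mathbf T\ge\eta$.

## 3. MAIN RESULTS

Define $b_0=b_{\rm sub}+b_{\rm noise}$, where

$$b_{\rm sub}=\frac r2\log\Big(1+\zeta\sqrt{\frac2r}\,\frac{R^2}{M^2}\Big),\qquad b_{\rm noise}=2\zeta^2\Big(\frac{\sigma^2n}{M^2}\Big)^2.$$

**Theorem 1.** *Assume (2) and fix $\delta\in(0,1)$. For all large $r$, the test (3) is valid with length $b\le(1+C\delta)b_0$, where $C$ depends only on $\alpha$ and $\beta$.*

No other way of storing the observation does better.

**Theorem 2.** *Assume (2). Every sequence of valid schemes has length $b\ge(1-o(1))b_0$.*

The two theorems cover three regimes with different behavior.

**Corollary 1.** *Assume (2), and let $b^*$ be the minimum length of a valid scheme.*

1. *If $R^2/M^2=o(\sqrt r)$, then $b^*\sim\zeta\sqrt{r/2}\,R^2/M^2$.*
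2. *If $R^2/M^2\sim a\sqrt r$ for a constant $a>0$, then $b^*\sim\frac r2\log(1+\sqrt2\,\zeta a)$.*
3. *If $R^2/M^2\gg\sqrt r$, then $b^*\sim\frac r2\log\frac{R^2}{M^2\sqrt r}+b_{\rm noise}$.*

In the first regime $o(r)$ bits suffice, although the statistic of [1] vanishes unless $m>r$. Noise affects the leading term only in the third regime.

The noise term has a simple interpretation. When $\|\mathbf x_\perp\|=M$ and $\sigma^2n/M^2$ is large, the statistic of [1], divided by $\sigma^2$, is a $\chi^2_{m-r}$ variable with noncentrality about $(m-r)M^2/(\sigma^2n)$. It reaches the errors $(\alpha,\beta)$ at $m-r\approx b_{\rm noise}$. Each real measurement that this test needs beyond the first $r$ thus costs one nat.

In the second regime we obtain the entire limiting operating characteristic.

**Corollary 2.** *Assume (2), $R^2/M^2\sim a\sqrt r$ and $b\sim\rho r$, for constants $a,\rho>0$. The smallest miss probability at false alarm level $\alpha$ converges to*

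$$\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{e^{2\rho}-1}{\sqrt2\,a}\Big).$$

Theorem 2 follows from a geometric inequality. Densities on the unit sphere of $\mathbb R^n$ are taken with respect to the uniform probability measure. Let $\mathcal L=\Delta/(2n)$, where $\Delta$ is the spherical Laplacian, and let $H_t=e^{t\mathcal L}$. For a function $\psi$ of $r$-dimensional subspaces, let $\psi_1(u)$ be its average over the subspaces containing $u$. Finally, let $I(p)=\Phi'(\Phi^{-1}(p))$, a concave function with $I(0)=I(1)=0$.

**Theorem 3.** *Fix $\delta\in(0,1)$. Let $r\to\infty$, $r=o(n)$, $K\to\infty$ and $0\le t\to0$. Let $f\le e^b$ be a probability density on the sphere, where*

$$b\le(1-\delta)\Big[\frac r2\log\big(1+K\sqrt{2/r}\big)+2K^2t^2\Big].$$

*Let $\psi$ be smooth with values in $[0,1]$, and put $p(t)=\int(H_tf)\,\psi_1$. Then, uniformly in $f$ and $\psi$,*

$$p'(t)\le K\big(I(p(t))+o(1)\big).$$

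In the application, $f$ is the law of the observed direction given the message, $\psi$ is the detector, and $t$ is approximately the fraction of energy off the subspace.

## 4. NUMERICAL RESULTS

The table evaluates the asymptotic formulas for $r=10^4$, $\sigma=0$ and $\alpha=\beta=0.05$. It does not report a simulation. Entries are in bits per dimension of $S$. The last row is the cost, $\tau^2/2$ nats with $\delta=0$, of storing the full codeword index as in [2].

| $R^2/M^2$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| Optimal length $b_0$ | 0.28 | 1.25 | 2.79 | 4.43 |
| Without binning | 0.34 | 3.36 | 33.6 | 336 |

At these error levels, noise adds about $31(\sigma^2n/M^2)^2$ bits in total.

## 5. CONCLUSION

The storage cost of universal subspace detection has a closed form. It is the sum of a term for cancelling the energy in an unknown subspace and a term for overcoming the noise. The result is first-order, for fixed error probabilities and a single message, and it does not cover $R^2$ comparable to $\sigma^2n$ or $M^2$. The optimal scheme searches an exponentially large codebook. Whether an efficient scheme attains the same constant remains open.

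## 6. PROOFS

For matrices, $\|\cdot\|$ is the Frobenius norm. Constants $c,C>0$ may depend on fixed parameters such as $\delta$. We use the following standard facts.

**(F1)** Let $B$ be the squared length of the projection of a unit vector of $\mathbb R^d$ on a uniform $k$-dimensional subspace. Then $\exp[k(1-a+\log a)/2]$ bounds $\mathbb P(B\le ak/d)$ for $a\le1$, and bounds $\mathbb P(B\ge ak/d)$ for $a\ge1$ [11].

**(F2)** Let $u$ be uniform on the unit sphere of $\mathbb R^j$. For a unit vector $\theta$, $\mathbb P(1-\langle u,\theta\rangle^2\le a)\le a^{(j-1)/2}$. For a 1-Lipschitz function $F$, $\mathbb P(F(u)\ge\mathbb EF+y)\le e^{-(j-2)y^2/2}$ [12].

**(F3)** If $Y\in[0,1]$ has mean $p$, then $\mathbb EZY\le ap+\mathbb E(Z-a)_+$ for every $a$. For $Z\sim\mathcal N(0,1)$, the infimum of the right side is $I(p)$.

**(F4)** If $0\le f\le e^b$, $f\not\equiv0$ and $t>0$, then $\|\nabla\log H_tf\|^2\le(2n/t)(b-\log H_tf)$ [13].

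**(F5)** Let $u_t$ be Brownian motion on the sphere with generator $\mathcal L$, started at $z$. If $\|\nabla F\|^2\le n/(2t)$, then $\mathbb P(|F(u_t)-H_tF(z)|\ge y)\le2e^{-y^2}$. This is heat kernel concentration under nonnegative curvature [12, Ch. 5].

### 6.1. The upper bound

**Proof of Theorem 1.** With probability $1-o(1)$, we have $\|\mathbf x+\mathbf w\|\le R'$ and the sensor finds a codeword. Let $s$ be the squared distance from $\mathbf z$ to $S'$, so that $s=\|(\mathbf I-\mathbf P_S)(\mathbf x+\mathbf w)\|^2/R'^2$. Since $\sigma^2\sqrt n=o(M^2)$, we have $s=s_0+o_P(\mu)$ under $\mathcal H_0$ and $s\ge s_0+\mu-o_P(\mu)$ under $\mathcal H_1$, uniformly in $\mathbf x$ and $S$.

Given $\mathbf z$, the chosen codeword has inner product $a=\tau+O_P(1/\tau)$ with $\mathbf z$ and is standard normal on $\mathbf z^\perp$. Its squared projection on $S'$ is distributed as

$$\big(a\sqrt{1-s}+\sqrt s\,\xi\big)^2+\chi^2_r,$$

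where $a$, $\xi\sim\mathcal N(0,1)$ and $\chi^2_r$ are independent. Uniformly in $s$, this is asymptotically normal with mean $\tau^2(1-s)+r$ and variance $2r+4\tau^2s(1-s)$.

Put $y=\tau^2(s-s_0)/v$. The variance differs from $v^2$ by at most $4|y|v$, and $v\to\infty$. So the chosen codeword falls below $\eta$ with probability

$$\Phi\big(y-\Phi^{-1}(1-\alpha)-\delta\big)+o(1),$$

uniformly in $y$. Under $\mathcal H_0$, $y=o_P(1)$. Under $\mathcal H_1$, $y\ge\zeta+2\delta-o_P(1)$. The chosen codeword alone therefore meets both error constraints with a fixed margin.

Another codeword has the stored label and reaches $\eta$ with probability at most $\Lambda\,\mathbb P(\chi^2_{r+1}\ge\eta)/\lfloor e^b\rfloor$. We have $\log\Lambda=\tau^2/2+O(\log\tau)$, and Chernoff's bound gives

$$\log\mathbb P(\chi^2_{r+1}\ge\eta)\le-\frac{\eta-r-1}2+\frac{r+1}2\log\frac\eta{r+1}.$$

Since $\tau^2\gg\sqrt r$, we have $\log\tau=o(r\log(1+\tau^2/r))$. The probability of such a match thus tends to zero for some

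$$b=\frac{\tau^2s_0}2+(1+o(1))\frac r2\log\Big(1+\frac{\tau^2}r\Big)+O(\tau^2\mu).$$

Put $k=s_0/\mu\le\sigma^2n/M^2$ and $\zeta'=\zeta+2\delta$. The equation for $\tau$ gives $\tau^2\le A+B$, with $A=\zeta'\sqrt{2r}/\mu$ and $B=4\zeta'^2k/\mu$. Using $\log(1+(A+B)/r)\le\log(1+A/r)+B/A$, we get

$$b\le(1+C\delta)b_0+O\big(\sqrt r\,(k+1)\big).$$

It remains to show that the last term is $o(b_0)$, which we check along subsequences. If $k/\sqrt r\to\infty$, it is $o(k^2)=o(b_{\rm noise})$. If $k/\sqrt r$ is bounded, it is $o(b_{\rm sub})$, because $k+1=o(R^2/M^2)$. ∎

### 6.2. Growing the subspace

Fix $\psi$ as in Theorem 3. For a bounded $f\ge0$ write $D(f)=\int f\,\mathcal L\psi_1$, so that $p'(t)=D(H_tf)$.

Let $f\le e^b$ be a probability density and let $p=\int f\psi_1$. Draw $u$ from $f$, and then draw a uniform chain

$$\operatorname{span}(u)=S_1\subset S_2\subset\dots\subset S_r,\qquad\dim S_j=j.$$

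Call this law $\mathbb P$. Let $\mathbb P_0$ be the law for $f\equiv1$, so that $\mathbb P\le e^b\,\mathbb P_0$. Under $\mathbb P_0$, given $S_j,\dots,S_r$, the vector $u$ is uniform on the unit sphere of $S_j$. Put

$$\mathcal F_j=\sigma(u,S_1,\dots,S_j),\qquad\mathcal G_j=\sigma(u,S_j,\dots,S_r).$$

For a small fixed $\varepsilon>0$, let $J$ be the set of integers in $[\varepsilon r,(1-\varepsilon)r]$.

Let $\psi_j=\psi_j(S_j)$ be the average of $\psi$ over the $r$-dimensional subspaces containing $S_j$. This is an $(\mathcal F_j)$-martingale with mean $p$. Let $O_{e,y}(a)$ be the rotation by angle $a$ in the plane of the orthonormal vectors $e,y$. Define a symmetric operator $N_j$ on $S_j$ by

$$e^TN_je=\frac1{2n}\sum_y\frac{d^2}{da^2}\Big|_{a=0}\psi_j\big(O_{e,y}(a)S_j\big),\qquad e\in S_j,\ \|e\|=1,\tag{4}$$

where $y$ runs over an orthonormal basis of $S_j^\perp$. The rotated subspace is the graph of the linear map $(\tan a)\,ye^T$, so (4) is indeed a quadratic form in $e$. The operator $N_j$ depends only on $S_j$.

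Finally, let $e_j$ be a unit normal to $S_{j-1}$ in $S_j$, with a uniformly random sign, and set

$$d_j=u^TN_ju,\qquad A_j=(\mathbf I-uu^T)N_j(\mathbf I-uu^T).$$

**Lemma 1.** *The sequence $d_j$ is an $(\mathcal F_j)$-martingale with mean $D(f)$. Uniformly in $j\in J$,*

$$\mathbb E(\psi_j-\psi_{j-1})^2=O(1/r),\qquad\mathbb E\big(e_j^TA_je_j+\psi_j-\psi_{j-1}\big)^2=o(1/r).$$

*Proof.* For $e=u$, the summand in (4) is a quadratic form in $y\in u^\perp$ that vanishes for $y\in S_j$. We may therefore sum over an orthonormal basis of $u^\perp$ that depends only on $u$. For any rotation $O$ depending only on $u$, we have $\psi_j(OS_j)=\mathbb E[\psi(OS_r)\mid\mathcal F_j]$. Differentiating gives $d_j=\mathbb E[d_r\mid\mathcal F_j]$. Also $d_1=\mathcal L\psi_1(u)$, which proves the first claim.

Now condition on $\mathcal F_{j-1}$, and put $n'=n-j+1$ and $\ell=r-j+1$. The vector $e_j$ is uniform on the unit sphere of $S_{j-1}^\perp\cong\mathbb R^{n'}$. On this sphere consider the even function $h(e)=\psi_j(S_{j-1}+\operatorname{span}e)$, with spherical harmonic components $h_{2k}$. Then $h_0=\psi_{j-1}$, and (4) gives

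$$e_j^TA_je_j=e_j^TN_je_j=\frac{\Delta h(e_j)}{2n}=-\sum_{k\ge1}\frac{k(2k+n'-2)}n\,h_{2k}(e_j).$$

Let $\mathcal R$ be the Radon transform, which averages a function on this sphere over an $\ell$-dimensional subspace. Then $h$ is the image under $\mathcal R^*$ of a function bounded by 1. On harmonics of degree $2k$, the operator $\mathcal R^*\mathcal R$ has eigenvalue

$$\frac{(1/2)_k\,((n'-\ell)/2)_k}{(\ell/2)_k\,((n'-1)/2)_k}\le\frac{(1/2)_k}{(\ell/2)_k},$$

where $(a)_k$ is the rising factorial; see, for example, [6, Eq. (3.6)]. Hence $\mathbb Eh_{2k}^2\le(1/2)_k/(\ell/2)_k$. In particular $\mathbb Eh_2^2\le1/\ell$, and for $\ell\ge20$,

$$\sum_{k\ge2}k^4\,\mathbb Eh_{2k}^2\le\frac3{\ell^2}\sum_{k\ge2}k^4\frac{(5/2)_{k-2}}{(12)_{k-2}}\le\frac C{\ell^2}.$$

In $e_j^TA_je_j+\psi_j-\psi_{j-1}$, the coefficient of $h_2$ is $1-n'/n=o(1)$, and that of $h_{2k}$ is $O(k^2)$. Both estimates follow, since $\ell\ge\varepsilon r$. ∎

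The next lemma uses the fact that the martingale $\psi_j$ stays in $[0,1]$.

**Lemma 2.** *For $j\in J$, $\mathbb E\|A_j\|^2=O(r)$. Moreover, let $v_j\in[0,C/\sqrt r]$ be a function of $(u,S_j)$, and let $\chi_j\in[0,1]$ be $\mathcal F_j$-measurable and nonincreasing in $j$. If $\sum_{j\in J}\chi_j^2v_j^2\le1$, then*

$$\mathbb E\sum_{j\in J}\chi_jv_j\frac{\sqrt2\,\|A_j\|}j\le I(p)+o(1).$$

*Proof.* Given $\mathcal G_j$, the vector $e_j$ is uniform on the unit sphere of $S_j\cap u^\perp$. Therefore

$$\nu_j^2:=\mathbb E\big[(e_j^TA_je_j)^2\mid\mathcal G_j\big]=\frac{2\|A_j\|^2+(\operatorname{tr}A_j)^2}{j^2-1}\ge\frac{2\|A_j\|^2}{j^2}.$$

Lemma 1 gives $\mathbb E\nu_j^2=O(1/r)$, which proves the first claim.

Let $\xi_j=-e_j^TA_je_j/\nu_j$, with $\xi_j=1$ if $\nu_j=0$. It is measurable with respect to both $\mathcal F_j$ and $\mathcal G_{j-1}$. We have $\mathbb E[\xi_j^2\mid\mathcal G_j]=1$. Moment comparison for Gaussian quadratic forms gives $\mathbb E[\xi_j^4\mid\mathcal G_j]\le C$.

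The sequences $v_j\nu_j(\xi_j^2-1)$ and $v_j^2(\xi_j^2-1)$ are martingale differences for decreasing $j$, each with total variance $O(1/r)$. By Doob's inequality, their largest sums over intervals of $J$ are $O(r^{-1/2})$ in $L^2$. By summation by parts, the same bound holds for their sums with the monotone weights $\chi_j$ or $\chi_j^2$.

Put $X_j=\chi_jv_j\xi_j$. We have shown that $\sum X_j^2\le1+o_{L^2}(1)$. Using Lemma 1 for the second equality, we also obtain

$$\mathbb E\sum\chi_jv_j\nu_j=\mathbb E\sum X_j\nu_j\xi_j+o(1)=\mathbb E\sum X_j(\psi_j-\psi_{j-1})+o(1)=\mathbb E[Z\psi_r]+o(1),$$

where $Z=\sum(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}])$.

Since $\sum\mathbb EX_j^4=O(1/r)$, the predictable variation of $Z$ is at most

$$\sum\mathbb E[X_j^2\mid\mathcal F_{j-1}]=\sum X_j^2+o_{L^2}(1)\le1+o_{L^2}(1).$$

Append independent steps $\pm r^{-1/2}$ to $Z$ until its predictable variation is at least 1. This does not change $\mathbb E[Z\psi_r]$. The extended sum is bounded in $L^2$, and it tends to $\mathcal N(0,1)$ by the martingale central limit theorem [14, Ch. 3]. Now apply (F3). ∎

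The bound on $f$ lets us compare $N_j$ with $A_j$. We first do so crudely.

**Lemma 3.** *For $j\in J$, $(\mathbb E\|N_j\|^{3/2})^{2/3}\le C\sqrt r\,e^{2b/(j-1)}$. Consequently, every function $0\le f\le e^b$ with $\int f=\pi\le1$ satisfies*

$$|D(f)|\le C\sqrt{r\pi}\;e^{2b/(j-1)}.\tag{5}$$

*Proof.* Let $N$ be symmetric on $\mathbb R^j$ with $\|N\|=1$, and write $P_\theta=\mathbf I-\theta\theta^T$. For $\omega<1/6$, let $U$ be the set of unit vectors $\theta$ with $\|P_\theta NP_\theta\|\le\omega$.

Suppose $U$ is nonempty and fix $\theta\in U$. Write $N=\theta a^T+a\theta^T+P_\theta NP_\theta$, so that $\|a\|\ge(1-\omega)/2$. For any $u\in U$, the inequality $\|yz^T+zy^T\|\ge\sqrt2\|y\|\|z\|$ gives

$$\sqrt2\,\|P_u\theta\|\,\|P_ua\|\le2\omega.$$

Thus $1-\langle u,\theta\rangle^2$ or $1-\langle u,a/\|a\|\rangle^2$ is at most $6\omega$. By (F2), $U$ has measure at most $2(6\omega)^{(j-1)/2}$.

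Let $Y=\|N_j\|/\|A_j\|$, with $Y=1$ if $N_j=0$. Since $\mathbb P\le e^b\mathbb P_0$, we have $\mathbb P(Y\ge y)\le2e^b(6/y)^{(j-1)/2}$. Hence $(\mathbb EY^6)^{1/6}\le Ce^{2b/(j-1)}$. Hölder's inequality and Lemma 2 give the first claim. For (5), apply it to $f/\pi$, and use $|d_j|\le\|N_j\|$ and $\pi^{1-2/(j-1)}\le\sqrt\pi$. ∎

### 6.3. The cost of the subspace

Put $\Gamma=K\sqrt{2/r}$ and $b_1=\frac r2\log(1+\Gamma)$. Let $E_j\subset S_j$ be spanned by the eigenvectors of $N_j$ whose eigenvalues exceed $r^{-1/10}\|N_j\|$ in absolute value. Then $E_j$ depends only on $S_j$, and $\dim E_j\le r^{1/5}$. Define

$$q_j=\|\mathbf P_{E_j}u\|^2,\qquad\gamma_j=\frac{q_j}{1-q_j}.$$

The next lemma limits all the $\gamma_j$ jointly. It supplies the sharp constant when $b$ is proportional to $r$.

**Lemma 4.** *Suppose $\Gamma\to\Gamma_\infty\in(0,\infty)$ and $b\le(1-\delta)b_1$. There are constants $\varepsilon,\kappa>0$ such that, with $\mathbb P$-probability tending to 1,*

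$$\sum_{j\in J}\frac1{j^2(\gamma_j+\kappa)^2}\ge\frac1{r\Gamma^2}=\frac1{2K^2}.$$

*Proof.* **Step 1: discretization.** Let $L=\lceil r^{4/5}\rceil$ and $a_l=1+\max J-lL$ for $0\le l\le l_*$, where $l_*$ is the largest index with $a_l\ge\varepsilon r$. For $l\ge1$, block $l$ is the interval $[a_l,a_{l-1})$.

For each $j$ in block $l$, take a $1/r$-net of the unit sphere of $E_j$. Project all these vectors on $S_{a_l}$, discard zeros, and normalize. Pad the result to a list $\mathcal N_l$ of unit vectors of $S_{a_l}$, of deterministic length $\exp(O(r^{1/5}\log r))$. This list depends only on $S_{a_l},\dots,S_r$.

Let $\theta_l\in\mathcal N_l$ minimize $1-\langle u,\theta\rangle^2$. Call the minimum $V_l$, and put $h_l=1/V_l-1$. Since $u\in S_{a_l}$, projection preserves inner products with $u$. Hence $V_l\le1-q_j+2/r$ for every $j$ in block $l$.

By (F2), $\mathbb P\le e^b\mathbb P_0$ and $b=O(r)$, all the $V_l$ exceed a constant $V_{\min}>0$ with probability $1-o(1)$. On that event, $\gamma_j\le h_l+O(1/r)$ throughout block $l$.

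**Step 2: a constraint at every level.** Define

$$g(h)=\frac12\Big(\log(1+h)-\frac h{1+h}\Big),$$

so that $g(1/V-1)=(V-1-\log V)/2$. We claim that, with probability $1-o(1)$,

$$\frac{a_k}2\log(1+h_k)+L\sum_{1\le l<k}g(h_l)\le b+o(r)\qquad\text{for all }1\le k\le l_*.\tag{6}$$

Under $\mathbb P$, given $\mathcal G_{a_l}$, the subspace $S_{a_{l+1}}$ is uniform among the subspaces of $S_{a_l}$ of its dimension that contain $u$. Apply (F1) to the component of $\theta_l$ orthogonal to $u$. With probability $1-o(1)$, for all $l<l_*$,

$$\operatorname{dist}^2(\theta_l,S_{a_{l+1}})\le(1+r^{-1/5})\,V_lL/a_l.\tag{7}$$

Define a *record* to be a deterministic choice of $k$ and, for each $l\le k$, a position in the list $\mathcal N_l$ and a multiple $\bar V_l\in[V_{\min},1]$ of $1/r$. There are $\exp(O(r^{2/5}\log r))$ records. Write $\bar\theta_l$ for the vectors in the chosen positions. Say that the record *occurs* if (7) holds for $(\bar\theta_l,\bar V_l)$ for every $l<k$, and $1-\langle u,\bar\theta_k\rangle^2\le\bar V_k$.

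Under $\mathbb P_0$, reveal the chain downward from $S_r$ without revealing $u$. Each $S_{a_{l+1}}$ is then uniform in $S_{a_l}$, and finally $u$ is uniform in $S_{a_k}$. By (F1) and (F2), a record occurs with $\mathbb P_0$-probability at most

$$\exp\Big[-\frac{a_k}2\log\frac1{\bar V_k}-L\sum_{l<k}g(1/\bar V_l-1)+o(r)\Big].$$

Multiply by $e^b$ and sum over records. With $\mathbb P$-probability $1-o(1)$, every record that occurs satisfies (6) with $1/\bar V_l-1$ in place of $h_l$. By (7), the records obtained from the $\theta_l$ by rounding the $V_l$ upward do occur. Rounding changes the left side of (6) by $O(1)$, so (6) follows.

**Step 3: optimization.** Put $\lambda=\frac12\log(1+\Gamma_\infty)$ and $\kappa=\delta\lambda/16$. Let $y_0=a_{l_*}/r$ and $y_1=a_0/r$. On $[y_0,y_1)$, define $h(y)=h_l+2\kappa$ when $ry$ lies in block $l$. The functions $g$ and $\log(1+\cdot)$ are 1-Lipschitz, so for large $r$, (6) implies

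$$\frac y2\log(1+h(y))+\int_y^{y_1}g(h)\le(1-3\delta/4)\lambda.$$

Define $G(y)$ by

$$\frac y2\log(1+G(y))+\int_y^{y_1}g(h)=(1-\delta/2)\lambda.\tag{8}$$

Then $G\ge h$ and $G(y)\ge e^{\delta\lambda/(2y)}-1$. Differentiating (8) gives, almost everywhere,

$$yG'=-G-2(1+G)\big(g(G)-g(h)\big).$$

For $x\le G$ we have $xg'(x)=\frac12\big(\frac x{1+x}\big)^2\le\frac G{2(1+G)}$. Therefore $g(G)-g(h)\le\frac G{2(1+G)}\log\frac Gh$, and

$$\Big(\frac1{yG^2}\Big)'=\frac1{y^2G^2}\Big(1+\frac{4(1+G)}G\big(g(G)-g(h)\big)\Big)\le\frac{1+2\log(G/h)}{y^2G^2}\le\frac1{y^2h^2}.$$

Step 1 gives $\gamma_j+\kappa\le h(j/r)$ in every block. Consequently

$$r\sum_{j\in J}\frac1{j^2(\gamma_j+\kappa)^2}\ge\int_{y_0}^{y_1}\frac{dy}{y^2h^2}\ge\frac1{y_1\big(e^{(2-\delta)\lambda/y_1}-1\big)^2}-\frac1{y_0\big(e^{\delta\lambda/(2y_0)}-1\big)^2}.$$

As $r\to\infty$ and then $\varepsilon\to0$, the right side tends to $((1+\Gamma_\infty)^{1-\delta/2}-1)^{-2}$, which exceeds $\Gamma_\infty^{-2}$. A small fixed $\varepsilon$ therefore suffices. ∎

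**Proposition 1.** *If $K\to\infty$ and $f\le e^b$ is a probability density with $b\le(1-\delta)b_1$, then $D(f)\le K(I(p)+o(1))$.*

*Proof.* By passing to subsequences, we may assume that $\Gamma$ has a limit in $[0,\infty]$.

**Case 1: $\Gamma\to\infty$.** Take $\varepsilon<\delta$ and $j=\max J$ in (5). This gives $|D(f)|\le C\sqrt r(1+\Gamma)^{1-c}=o(K)$.

**Case 2: $\Gamma\to0$.** Fix $j\in J$ and put $\gamma=r\Gamma/j$. Then $\gamma\to0$ and $\gamma\sqrt j\to\infty$. Let $B=(N_j^2)^{1/2}/\|N_j\|$, with $B=0$ if $N_j=0$.

The function $u\mapsto(u^TBu)^{1/2}$ is 1-Lipschitz. Its mean on the sphere of $S_j$ is at most $(\operatorname{tr}B/j)^{1/2}\le j^{-1/4}=o(\sqrt\gamma)$. By (F2) and $b\le(1-\delta)r\Gamma/2$,

$$\mathbb P\big(u^TBu>(1-\delta/2)\gamma\big)\le\exp\big[b-(1-\delta/2-o(1))\,r\Gamma/2\big]\le e^{-c\sqrt r}.$$

By Lemma 3, this event contributes $o(1)$ to $\mathbb E|d_j|$. Off this event, $|d_j|\le(1-\delta/2)\gamma\|N_j\|$. Since $B^2\preceq B$, we also have

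$$\|N_j\|^2\le\|A_j\|^2+2\|N_ju\|^2\le\|A_j\|^2+2\gamma\|N_j\|^2.$$

Thus $D(f)\le(1-\delta/3)(r\Gamma/j)\,\mathbb E\|A_j\|+o(1)$. Average over $J$ and apply Lemma 2 with $\chi_j=1$ and $v_j=|J|^{-1/2}$. This gives

$$D(f)\le(1-\delta/3)\sqrt{r/|J|}\;K\,(I(p)+o(1)),$$

which suffices when $\varepsilon$ is small.

**Case 3: $\Gamma\to\Gamma_\infty\in(0,\infty)$.** Here $K\asymp\sqrt r$, and $\|N_j\|$ is $O(K)$ in $L^{3/2}$ by Lemma 3. We first show that

$$|d_j|\le\gamma_j\|A_j\|+(1+\gamma_j)\,r^{-1/10}\|N_j\|.\tag{9}$$

This is immediate if $q_j=0$, and $q_j<1$ almost surely. Otherwise write $u=\sqrt{q_j}\,\theta+\sqrt{1-q_j}\,\theta'$, with unit vectors $\theta\in E_j$ and $\theta'\perp E_j$. The unit vector $e=\sqrt{1-q_j}\,\theta-\sqrt{q_j}\,\theta'$ is orthogonal to $u$. Since $\theta^TN_j\theta'=0$,

$$d_j=\gamma_j\,e^TA_je+(1-\gamma_j)\,\theta'^TN_j\theta',$$

which gives (9).

Take $\varepsilon,\kappa$ from Lemma 4 and set

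$$v_j=\frac{\sqrt2\,K}{j(\gamma_j+\kappa)},\qquad c_j=\min\Big\{v_j^2,\ 1-\sum_{i\in J,\,i<j}c_i\Big\},\qquad\chi_j=\frac{c_j}{v_j^2}.$$

The weights $v_j,\chi_j$ satisfy the hypotheses of Lemma 2. By Lemma 4, $\sum c_j=1$ with probability $1-o(1)$. Since $c_j$ is $\mathcal F_j$-measurable, Lemma 1 gives

$$D(f)=\mathbb E\sum_{j\in J}c_jd_j+\mathbb E\Big[\Big(1-\sum_{j\in J}c_j\Big)d_{\max J}\Big].$$

The last term is $o(K)$ by Hölder's inequality. Moreover, $c_j(1+\gamma_j)\le C/r$ and $c_j\gamma_j\le\sqrt2K\chi_jv_j/j$. By (9) and Lemma 2,

$$D(f)\le K\,\mathbb E\sum_{j\in J}\chi_jv_j\frac{\sqrt2\,\|A_j\|}j+o(K)\le K(I(p)+o(1)).\qquad∎$$

### 6.4. The cost of the noise

**Proof of Theorem 3.** Put $b_2=2K^2t^2=r\Gamma^2t^2$. We again argue along subsequences. If $b_2\le\delta b_1/2$, then $b\le(1-\delta/2)b_1$, and Proposition 1 applies to $H_tf$. So assume $b_2>\delta b_1/2$. Since $t\to0$, this forces $\Gamma\to\infty$. Hence $b=O(b_2)$ and $b_2/r\to\infty$.

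Let $F=(b-\log H_tf)^{1/2}$. By (F4), $\|\nabla F\|^2\le n/(2t)$, so (F5) applies. We split the starting points according to how far the noise lowers the density:

$$f^+=f\cdot\mathbf 1\{(H_tF)^2\le(1-\delta/2)b_2\},\qquad f^-=f-f^+.$$

**The part $f^-$.** By (F5), $H_tf^-$ has mass at most $2e^{-cb_2}$ on the set $\{F^2<(1-\delta)b_2\}$, where it is bounded by $e^b$. Off this set,

$$H_tf^-\le H_tf\le e^{b-(1-\delta)b_2}\le e^{(1-\delta)b_1}.$$

Apply (5) to the two pieces, with $\varepsilon<\delta$ and $j=\max J$. We obtain

$$|D(H_tf^-)|\le C\sqrt r\,e^{-cb_2/2+O(b_2/r)}+C\sqrt r\,(1+\Gamma)^{1-c}=o(K).$$

**The part $f^+$.** Suppose its mass $\pi$ is positive, and write $f^+_s=H_sf^+$. Let $\mathbb P^+$ be the law, of total mass $\pi$, of the Brownian motion $(u_s)$ with initial density $f^+$.

By (F5), $F(u_t)^2\le(1-\delta/4)b_2$ outside a set of mass $2e^{-cb_2}$. Also $f^+_t(u_t)\ge e^{-\delta b_2/8}H_tf(u_t)$ outside a set of mass $e^{-\delta b_2/8}$. Outside both sets,

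$$f_t^+(u_t)\,e^{-b}\ge e^{-(1-\delta/8)b_2}.\tag{10}$$

Consider the Itô integral and its quadratic variation,

$$Z=-\int_0^t\langle\nabla\log f_s^+(u_s),du_s\rangle,\qquad Q=\frac1n\int_0^t\|\nabla\log f_s^+(u_s)\|^2\,ds.$$

Differentiating the entropy along the heat flow gives

$$\mathbb E^+Q=2\int f^+\log f^+-2\int f^+_t\log f^+_t\le2b+1.$$

We next show that $Q\le2b_2$ outside a negligible set. Under the stationary law of the Brownian motion, $Y_a=f^+_{t-a}(u_{t-a})$ is a positive martingale for $0\le a<t$. It is also the density of $\mathbb P^+$ on paths over $[t-a,t]$. For $0<\lambda<1$, the process

$$Y_0^\lambda\,Y_a^{1-\lambda}\exp\big[\lambda(1-\lambda)\langle\log Y\rangle_a/2\big]$$

is a positive local martingale, so its mean is at most $\pi\le1$. Using $Y_a\le e^b$ and letting $a\uparrow t$, we get

$$\mathbb E^+\Big[\big(f_t^+(u_t)e^{-b}\big)^\lambda e^{\lambda(1-\lambda)Q/2}\Big]\le1.$$

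Taking $\lambda=\delta/16$ and using (10) gives $\mathbb P^+(Q\ge2b_2)\le Ce^{-cb_2}$.

The Itô isometry and integration by parts now give

$$\mathbb E^+[Z\psi_1(u_t)]=-\frac1n\int_0^t\!\!\int\langle\nabla f_s^+,\nabla H_{t-s}\psi_1\rangle\,ds=2t\,D(f^+_t).$$

Stop $Z$ when its quadratic variation reaches $2b_2=4K^2t^2$. This changes the left side by at most $(\mathbb E^+Q\cdot\mathbb P^+(Q\ge2b_2))^{1/2}=o(1)$. If that level has not been reached by time $t$, continue with an independent Brownian motion until it is. This does not change the expectation, and the resulting variable is $\mathcal N(0,4K^2t^2)$ under $\mathbb P^+/\pi$.

Let $p^+=\mathbb E^+\psi_1(u_t)/\pi$. By (F3) and $Kt\to\infty$,

$$D(f_t^+)\le K\big(\pi I(p^+)+o(1)\big).$$

Since $I$ is concave and nonnegative, $\pi I(p^+)\le I(p(t))$. Adding the two parts completes the proof. ∎

### 6.5. The lower bound

**Proof of Theorem 2.** Fix $\delta\in(0,1/6)$. Suppose that valid schemes with $b\le(1-6\delta)b_0$ exist along a subsequence. Put

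$$K=(1-\delta)\zeta R^2/M^2,\qquad t'=(1+\delta)M^2/R^2,\qquad t_0=\sigma^2n/R^2.$$

Draw $u$ uniformly from the sphere, and draw $S$ uniformly among the subspaces containing $u$. For the null, take $\mathbf x=Ru$. For the alternative, take $\mathbf x=Ru'$, where $u'$ is obtained by running Brownian motion with generator $\mathcal L$ from $u$ for time $t'$.

Along this motion, $X=1-\langle u,\cdot\rangle^2$ has drift $1-1/n-X$ and quadratic variation rate at most $4X/n$. At time $t'$ it therefore equals $(1+o_P(1))t'$. Since $r=o(n)$, also $\operatorname{dist}^2(u',S)=(1+o_P(1))t'$. Thus $\mathcal H_1$ holds with probability $1-o(1)$ under the alternative.

View $\mathbf w$ as a Euclidean Brownian motion $W$ at time $\sigma^2$. By the skew-product decomposition [15, Ch. 7], given the radial path $\|\mathbf x+W_\cdot\|$, the direction $z$ of $\mathbf x+\mathbf w$ is obtained from $\mathbf x/R$ by running the spherical motion for time

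$$t_*=n\int_0^{\sigma^2}\|\mathbf x+W_s\|^{-2}\,ds=(1+o_P(1))\,t_0.$$

The radial path is independent of $(u,u',S)$ and has the same law under both hypotheses. Condition on this path and on the seed, which we take to include all private randomness. The message is then a function of the uniform vector $z$. By reversibility, $u$ is obtained from $z$ by running the motion for time $t_*$ under the null and $t_*+t'$ under the alternative.

Messages of probability less than $e^{-b}/r$ have total probability at most $1/r$. Given any other message, $z$ has a density $f\le re^b$. Let $\psi(S)$ indicate that the detector declares $\mathcal H_1$ on this message. The two conditional alarm probabilities are $p(t_*)$ and $p(t_*+t')$. Since $f$ is bounded, $L^1$ approximation lets us assume that $\psi$ is smooth, at an arbitrarily small cost in both.

We have $b_0\gg\sqrt r$, so for large $r$ and every $t\ge(1-\delta)t_0$,

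$$b+\log r\le(1-\delta)^5b_0\le(1-\delta)\Big[\frac r2\log\big(1+K\sqrt{2/r}\big)+2K^2t^2\Big].$$

With probability $1-o(1)$, Theorem 3 therefore applies uniformly on $[t_*,t_*+t']$. While $p(t)$ lies in any fixed compact subinterval of $(0,1)$, it gives $(\Phi^{-1}\circ p)'\le(1+o(1))K$. Since $Kt'=(1-\delta^2)\zeta$, integration yields

$$p(t_*+t')\le\Phi\big(\Phi^{-1}(p(t_*))+(1-\delta^2)\zeta\big)+o(1),$$

uniformly over the retained messages. The right side is increasing and concave in $p(t_*)$. Averaging over the message, the seed and the radial path gives

$$1-\beta\le\Phi\big(\Phi^{-1}(\alpha)+(1-\delta^2)\zeta\big)+o(1).$$

This contradicts $\Phi(\Phi^{-1}(\alpha)+\zeta)=1-\beta$. ∎

**Proof of Corollaries 1 and 2.** Theorems 1 and 2 give $b^*\sim b_0$. If $R^2/M^2=O(\sqrt r)$, then $\sigma^2n=o(R^2)$ implies $b_{\rm noise}=o(b_{\rm sub})$. Corollary 1 follows by expanding the logarithm. For Corollary 2, the pair $(\alpha,\beta)$ is eventually attainable if $\frac12\log(1+\sqrt2\,\zeta a)<\rho$, and eventually unattainable if the reverse strict inequality holds. Solving for $\beta$ gives the stated limit. ∎
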